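\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amssymb,mathtools,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Err}{Err}

\title{A Short Proof of Convergence of Markovian Iteration\\ for $Z$-Coupled FBSDEs via Bessel's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Huang and Oosterlee on the Markovian iteration for scalar forward-backward stochastic differential equations (FBSDEs) whose drift depends on $(X,Y,Z)$. The setting is theirs: Lipschitz coefficients, a bounded nondegenerate diffusion depending only on time, a $C^{1,1}$ terminal function, and two explicit invariance conditions, which hold for short horizons.

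Two observations shorten the argument. Bessel's inequality, which is already needed for the stability of the backward step, also gives the smoothing estimate for the $Z$-fields, so no change of measure or entropy bound is required. Convergence and well-posedness then follow, one time level at a time, from a contraction of $\R^2$. We recover every conclusion of the theorem, with the contraction factor divided by four. For small time steps, convergence and well-posedness hold without the additional contraction condition of Huang and Oosterlee. Under their further regularity assumptions, so does the overall error bound.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

In this paper, we revisit the convergence theory of an iterative method for the scalar coupled forward-backward stochastic differential equation (FBSDE)
\begin{equation}\label{eq:fbsde}
\left\{
\begin{aligned}
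X_t&=x_0+\int_0^t b(s,X_s,Y_s,Z_s)\dd s+\int_0^t\sigma(s)\dd W_s,\\
Y_t&=g(X_T)+\int_t^T f(s,X_s,Y_s,Z_s)\dd s-\int_t^T Z_s\dd W_s.
\end{aligned}
\right.
\end{equation}
Here $W$ is a one-dimensional Brownian motion with augmented filtration $(\mathcal F_t)$, and the coefficients are deterministic and measurable. Functions $u,v$ with $Y_t=u(t,X_t)$ and $Z_t=v(t,X_t)$ are called decoupling fields. The Markovian iteration inserts a guess for these fields into the drift, solves the resulting decoupled system on a time grid, and reads off a new guess.

Bender and Zhang \cite{BZ08} introduced the method and proved its convergence, under weak coupling or monotonicity conditions, for forward coefficients that do not involve $Z$. Their results also underlie the analysis of the deep BSDE method in \cite{HL20}. Huang and Oosterlee \cite{HO25} treated the $Z$-dependent drift in \eqref{eq:fbsde}. Their main result, \cite[Theorem~3.7]{HO25}, assumes two invariance conditions and a contraction condition $\rho_\eta<1$. It states that the iteration converges geometrically within a class of Lipschitz fields and that the discrete FBSDE is well posed. The Lipschitz bound for the $Z$-fields rests on a smoothing estimate, which they prove by a coupling, a discrete Girsanov transformation, an entropy computation and Pinsker's inequality. They then estimate the growth of the first iterate, show that the fields and the processes are Cauchy sequences, pass to the limit in the scheme, and prove uniqueness by a further forward-backward estimate.

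In this article, we prove the same theorem with fewer tools. First, the smoothing estimate follows from Bessel's inequality for the orthogonal pair $1,\Delta W_i$ by an induction of a few lines (Lemma~\ref{lem:smoothing}). Second, the fixed-point problem is triangular in time. Once the field at $t_{i+1}$ is known, the values of the two fields at a point $(t_i,x)$ solve an equation in $\R^2$, and this equation is a contraction. That one fact gives existence, uniqueness and convergence (Theorem~\ref{thm:main}). Besides Assumptions~\ref{ass:lip}--\ref{ass:inv}, which contain the invariance conditions, it requires only a step-size condition. This condition holds for all small steps, and for all admissible steps if $\rho_\eta<1$. Under the further regularity Assumptions~\ref{ass:time}--\ref{ass:sol}, comparing fields at a common point also gives the overall error bound directly, with any prescribed geometric rate and without the error analysis of \cite{BT04} (Theorem~\ref{thm:error}).

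Several ingredients come from earlier work, although we prove all of them here. From \cite{HO25} we retain the backward stability lemma, which is adapted there from \cite{BZ08}, the Gaussian representation of the $Z$-field, and the expansion of the differentiated recursion. The last part of the proof of Theorem~\ref{thm:main} condenses their comparison of successive iterates. Lemma~\ref{lem:smoothing} is a discrete-time form of Bernstein's method, or of the reverse local Poincar\'e inequality \cite[Section~4.7]{BGL14}; see \cite{EF18,LMM23} for related inequalities for Markov chains and Euler schemes. Building a decoupling field backward in time is the principle of the algorithm in \cite{DM06}. The exponential weights in Section~\ref{sec:time} are the classical device of \cite{EPQ97}. Such weights are used for related continuous-time iterations in \cite{KSS20,LLM26}; see also \cite{AAL26} for geometric convergence of fictitious play.

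The paper proceeds as follows. Section~\ref{sec:scheme} writes the iteration in terms of a one-step map. Section~\ref{sec:analysis} contains the assumptions, the Lipschitz bounds, the convergence theorem and the error bound. Section~\ref{sec:conclusion} concludes, and the appendix supplies two standard computations.

\section{The Markovian iteration and its one-step map}\label{sec:scheme}

Let $\pi$ be the grid $t_i=ih$, $0\le i\le N$, where $h=T/N$. Put $\sigma_i=\sigma(t_i)$, $\Delta W_i=W_{t_{i+1}}-W_{t_i}$, $\E_i=\E[\,\cdot\mid\mathcal F_{t_i}]$, and $L(\phi)=\Lip(\phi)^2$. We always take $h\Lip(f(t,x,\cdot,z))<1$, so that the implicit equations below are uniquely solvable.

A square-integrable, $\mathcal F_{t_i}$-measurable triple $(X,Y,Z)$ is a \emph{backward step at $t_i$ with datum} $\zeta\in L^2$ if
\begin{equation}\label{eq:step}
Z=h^{-1}\E_i[\zeta\Delta W_i],\qquad Y=\E_i\zeta+hf(t_i,X,Y,Z).
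\end{equation}
A solution of the \emph{discrete FBSDE} started at $(i_0,x)$ is an adapted square-integrable sequence such that $X_{i_0}=x$, $Y_N=g(X_N)$, and, for $i_0\le i<N$,
\begin{equation}\label{eq:discrete}
\left\{
\begin{aligned}
&X_{i+1}=X_i+hb(t_i,X_i,Y_i,Z_i)+\sigma_i\Delta W_i,\\
&(X_i,Y_i,Z_i)\text{ is a backward step at $t_i$ with datum }Y_{i+1}.
\end{aligned}
\right.
\end{equation}

For a Lipschitz function $\phi$, a point $x\in\R$ and a guess $w\in\R^2$, let $\Gamma_i(\phi,x,w)$ be the pair $(y,z)\in\R^2$ for which $(x,y,z)$ is a backward step at $t_i$ with datum
\[
\phi\bigl(x+hb(t_i,x,w)+\sigma_i\Delta W_i\bigr).
\]
One Markovian iteration maps input fields $(\varphi,\xi)=(\varphi_i,\xi_i)_{i<N}$ to the fields $(\Phi,\psi)=F^\pi(\varphi,\xi)$ given by
\begin{equation}\label{eq:F}
\Phi_N=g,\qquad
\bigl(\Phi_i(x),\psi_i(x)\bigr)=\Gamma_i\bigl(\Phi_{i+1},x,(\varphi_i(x),\xi_i(x))\bigr),\quad i<N.
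\end{equation}
For the inputs used below, each $\Phi_i$ is Lipschitz by Theorem~\ref{thm:class}, so the recursion is well defined. Starting from $u^0_i=v^0_i=0$ for $i<N$ and $u^0_N=g$, we set
\[
(u^m,v^m)=F^\pi(u^{m-1},v^{m-1}),\qquad
B_i^m(x)=b\bigl(t_i,x,u_i^{m-1}(x),v_i^{m-1}(x)\bigr),\qquad m\ge1.
\]
The processes of the $m$th iteration, started from $X^m_{i_0}=x$, are
\begin{equation}\label{eq:processes}
X^m_{i+1}=X_i^m+hB_i^m(X_i^m)+\sigma_i\Delta W_i,\qquad
Y_i^m=u_i^m(X_i^m),\qquad Z_i^m=v_i^m(X_i^m).
\end{equation}
Since $\Delta W_i$ is independent of $\mathcal F_{t_i}$, the triple $(X_i^m,Y_i^m,Z_i^m)$ is a backward step with datum $Y^m_{i+1}$. Hence this is exactly the scheme of \cite[Section~2]{HO25}.

\section{Convergence analysis}\label{sec:analysis}

Section~\ref{sec:prelim} states the assumptions and two consequences of Bessel's inequality. Section~\ref{sec:lip} derives the Lipschitz bounds, and Section~\ref{sec:conv} proves the main theorem. Section~\ref{sec:time}, which is not needed for the main theorem, treats the discretization error.

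\subsection{Preliminaries}\label{sec:prelim}

The symbol $\Delta$ will also denote the difference between two values of a quantity, taken at the same time.

\begin{assumption}\label{ass:lip}
The functions $b(\cdot,0,0,0)$ and $f(\cdot,0,0,0)$ are bounded. With nonnegative constants,
\begin{gather*}
|\Delta b|^2\le b_x|\Delta x|^2+b_y|\Delta y|^2+b_z|\Delta z|^2,\qquad
|\Delta f|^2\le f_x|\Delta x|^2+f_y|\Delta y|^2+f_z|\Delta z|^2,
\end{gather*}
and $L(g)\le g_x$. For some $k_f\in\R$, we have $\Delta y\,\Delta f\le k_f|\Delta y|^2$ whenever $\Delta x=\Delta z=0$.
\end{assumption}

\begin{assumption}\label{ass:sigma}
We have $0<\underline\sigma\le|\sigma(t)|\le\overline\sigma$ on $[0,T]$.
\end{assumption}

\begin{assumption}\label{ass:g}
The function $g$ has a Lipschitz derivative.
\end{assumption}

We use the constants of \cite{HO25}. Fix $\lambda_x>0$ and $\lambda_z>f_z$, and let $\theta_0=2k_f+\lambda_x+\lambda_z$. Fix $h_0>0$ with $\theta_0^+h_0<1$ and $h_0\Lip(f(t,x,\cdot,z))<1$ for all $(t,x,z)$. Put
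\[
\theta_1=\frac{1-f_z/\lambda_z}{1+|\theta_0|h_0},\qquad
\theta_2=\frac{\theta_0^+}{1-\theta_0^+h_0},\qquad
\theta_3=\frac{f_x}{\lambda_x(1-\theta_0^+h_0)},\qquad
C_Y=(g_x+\theta_3T)e^{\theta_2T}.
\]
Given $\bar L,\bar V>0$, write $K=(b_x+b_y\bar L+b_z\bar V)^{1/2}$ and
\[
R=K\sqrt{\bar L}+\sqrt{f_x+f_y\bar L+f_z\bar V},\qquad
H=e^{KT}\Lip(g')+\frac{2(1+KT)\sqrt T}{\underline\sigma}R.
\]

\begin{assumption}[Invariance conditions]\label{ass:inv}
The numbers $\bar L,\bar V$ satisfy
\[
\Lambda\coloneqq C_Ye^{2KT}\le\bar L,\qquad
\overline\sigma^2(1+h_0K)^2H^2\le\bar V.
\]
\end{assumption}

These are the two conditions of \cite[Theorem~3.4]{HO25}, which are also assumed in \cite[Theorem~3.7]{HO25}. They hold for small $T$ and $h_0$ if $\bar L>g_x$ and $\bar V>\overline\sigma^2L(g')$. From now on $h\le h_0$. Constants denoted by $C,C_1,C_2$ do not depend on $h$, $i$, $m$ or the starting point.

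The variables $1$ and $h^{-1/2}\Delta W_i$ are orthonormal under $\E_i$. Bessel's inequality therefore reads
\begin{equation}\label{eq:bessel}
|\E_i\zeta|^2+h^{-1}\bigl|\E_i[\zeta\Delta W_i]\bigr|^2\le\E_i[\zeta^2],\qquad \zeta\in L^2.
\end{equation}
Its first consequence is the usual stability estimate, whose short proof is in the appendix.

\begin{lemma}[Backward stability]\label{lem:stability}
Under Assumption~\ref{ass:lip}, any two backward steps at $t_i$ satisfy
\[
|\Delta Y|^2+\theta_1h|\Delta Z|^2\le(1+\theta_2h)\E_i|\Delta\zeta|^2+\theta_3h|\Delta X|^2.
\]
\end{lemma}

For the second consequence, let $\G_i\phi(a)=\E\phi(a+\sigma_i\Delta W_i)$, where $\phi$ is in $L^\infty(\R)$ or is Lipschitz. This function is smooth, and
\begin{equation}\label{eq:gauss}
(\G_i\phi)'(a)=\frac{1}{\sigma_ih}\E\bigl[\phi(a+\sigma_i\Delta W_i)\Delta W_i\bigr],
\qquad (\G_i\phi)'=\G_i(\phi')\quad\text{if $\phi$ is Lipschitz};
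\end{equation}
see the appendix. Thus \eqref{eq:bessel} gives
\begin{equation}\label{eq:besselG}
(\G_i\phi)^2+\underline\sigma^2h\,|(\G_i\phi)'|^2\le\G_i(\phi^2).
\end{equation}
The next lemma shows that the gains $\underline\sigma^2h$ add up over successive time steps.

\begin{lemma}[Smoothing]\label{lem:smoothing}
Let Assumption~\ref{ass:sigma} hold, and let $A_i:\R\to\R$ satisfy $\Lip(A_i)\le1+hK$. For $0\le i<j\le N$, define linear operators $S_{i,j}$ by
\[
S_{j-1,j}\phi=\G_{j-1}\phi,\qquad
S_{i-1,j}\phi=\G_{i-1}\bigl((S_{i,j}\phi)\circ A_i\bigr).
\]
Then, for $\phi\in L^\infty(\R)$,
\[
\Lip(S_{i,j}\phi)\le\frac{\sqrt{1+2KT}}{\underline\sigma\sqrt{t_j-t_i}}\,\|\phi\|_\infty .
\]
\end{lemma}

\begin{proof}
Let $\|\phi\|_\infty\le1$, $c=\underline\sigma^2/(1+2KT)$ and $\phi_i=S_{i,j}\phi$. We show by backward induction that
\begin{equation}\label{eq:bernstein}
\phi_i^2+c\,(t_j-t_i)\,|\phi_i'|^2\le1 .
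\end{equation}
For $i=j-1$ this follows from \eqref{eq:besselG}. Suppose it holds at $i$, and put $s=t_j-t_i$, $\chi=\phi_i\circ A_i$ and $a=cs(1+hK)^{-2}$. Then $\chi$ is Lipschitz and $\chi^2+a|\chi'|^2\le1$ almost everywhere. Since $\phi_{i-1}=\G_{i-1}\chi$, inequality \eqref{eq:besselG} and Jensen's inequality $|\phi_{i-1}'|^2\le\G_{i-1}(|\chi'|^2)$ yield
\[
\phi_{i-1}^2+(\underline\sigma^2h+a)\,|\phi_{i-1}'|^2\le\G_{i-1}\bigl(\chi^2+a|\chi'|^2\bigr)\le1.
\]
Finally, $\underline\sigma^2h+a\ge c(1+2KT)h+cs(1-2hK)\ge c(s+h)$, because $s\le T$.
\end{proof}

\subsection{Lipschitz continuity of the decoupling fields}\label{sec:lip}

Let $\mathcal C$ be the class of fields $(\varphi,\xi)$ with $L(\varphi_i)\le\bar L$ and $L(\xi_i)\le\bar V$ for all $i<N$.

\begin{theorem}[Invariant Lipschitz class]\label{thm:class}
Let Assumptions~\ref{ass:lip}--\ref{ass:inv} hold and let $(\varphi,\xi)\in\mathcal C$. Then $(\Phi,\psi)=F^\pi(\varphi,\xi)$ belongs to $\mathcal C$ and, for $i<N$,
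\begin{equation}\label{eq:bounds}
(1+\theta_2h)L(\Phi_{i+1})\le\Lambda,\qquad
|\psi_i|^2\le\overline\sigma^2\bar L,\qquad
|(\G_i\Phi_{i+1})''|\le H.
\end{equation}
In particular, these conclusions hold for every iterate $(u^m,v^m)$ with $m\ge1$.
\end{theorem}

\begin{proof}
Put $B_i(x)=b(t_i,x,\varphi_i(x),\xi_i(x))$ and $A_i(x)=x+hB_i(x)$. Then $\Lip(B_i)\le K$ and $\Lip(A_i)\le1+hK$.

\medskip\noindent\textit{Part 1: The $Y$-field.}
Lemma~\ref{lem:stability}, applied to \eqref{eq:F} at two points, gives
\[
L(\Phi_i)\le(1+\theta_2h)(1+hK)^2L(\Phi_{i+1})+\theta_3h.
\]
Hence $L(\Phi_i)\le(g_x+\theta_3T)e^{(\theta_2+2K)(T-t_i)}\le\Lambda e^{-\theta_2t_i}\le\bar L$. This also proves the first bound in \eqref{eq:bounds}.

\medskip\noindent\textit{Part 2: The $Z$-field.}
Let $p_i=(\G_i\Phi_{i+1})'=\G_i(\Phi_{i+1}')$, so that $|p_i|^2\le\bar L$. By \eqref{eq:gauss}, $\psi_i=\sigma_i\,p_i\circ A_i$, which proves the second bound.

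Fix $i<N$ and assume inductively that $L(\psi_j)\le\bar V$ for $i<j<N$. For these $j$, let $\hat f_j(x)=f(t_j,x,\Phi_j(x),\psi_j(x))$. Differentiating $\Phi_j=(\G_j\Phi_{j+1})\circ A_j+h\hat f_j$, we obtain almost everywhere
\[
\Phi_j'=p_j\circ A_j+hr_j,\qquad r_j=B_j'\,(p_j\circ A_j)+\hat f_j',\qquad |r_j|\le R.
\]
Thus $p_{j-1}=\G_{j-1}(p_j\circ A_j)+h\G_{j-1}r_j$, while $p_{N-1}=\G_{N-1}(g')$. By linearity,
\[
p_i=S_{i,N}(g')+h\sum_{i<j<N}S_{i,j}r_j .
\]
Gaussian averaging does not increase Lipschitz constants, so $\Lip(S_{i,N}(g'))\le e^{KT}\Lip(g')$. Lemma~\ref{lem:smoothing} and the bound $\sum_{n=1}^N\sqrt{h/n}\le2\sqrt T$ now give
\[
\Lip(p_i)\le e^{KT}\Lip(g')+\frac{2\sqrt{(1+2KT)T}}{\underline\sigma}R\le H.
\]
This is the third bound. It implies $L(\psi_i)\le\overline\sigma^2(1+hK)^2H^2\le\bar V$ and closes the induction.
\end{proof}

\subsection{Convergence of the Markovian iteration}\label{sec:conv}

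We measure successive differences as in \cite{HO25}. With $X^m$ started at $(i_0,x)$, let
\begin{align*}
\mathcal U_m&=\sup_{i_0,x}\frac{1}{1+x^2}\max_{i_0\le i\le N}\E\bigl|(u_i^m-u_i^{m-1})(X_i^m)\bigr|^2,\\
\mathcal V_m&=\sup_{i_0,x}\frac{h}{1+x^2}\sum_{i_0\le i<N}\E\bigl|(v_i^m-v_i^{m-1})(X_i^m)\bigr|^2,
\end{align*}
and $\mathcal E_m=\mathcal U_m+\eta\mathcal V_m$ for $\eta>0$. These numbers are finite because the fields are Lipschitz. The contraction factor of \cite{HO25} is
\[
\rho_\eta=(C_U+\eta C_V)\max\{\beta_u,\beta_v/\eta\},
\]
where, with $B_X=b_x+2b_y\bar L+2b_z\bar V$ and $C_Z=(g_x+\theta_3T+\theta_2TC_Y)/\theta_1$,
\[
\begin{aligned}
\beta_u&=4b_yT^2e^{1+2B_XT^2},\qquad& C_U&=2(C_Y+\bar L),\\
\beta_v&=4b_zTe^{1+2B_XT^2},& C_V&=2(C_Z+\bar VT).
\end{aligned}
\]
In our proof, convergence is governed instead by
\[
\kappa_h=\Lambda h\max\{b_yh,\ b_z/\theta_1\},
\]
which tends to zero with $h$. The case $\rho_\eta<1$ of the next theorem contains \cite[Theorem~3.7]{HO25}.

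\begin{theorem}[Convergence of the iteration]\label{thm:main}
Let Assumptions~\ref{ass:lip}--\ref{ass:inv} hold, and let $h\le h_0$ and $\eta>0$. Then $\kappa_h\le\rho_\eta/8$ and
\begin{equation}\label{eq:rate}
\mathcal E_{m+1}\le\tfrac14\rho_\eta\,\mathcal E_m\le\bigl(\tfrac14\rho_\eta\bigr)^{m}\mathcal E_1,\qquad m\ge1.
\end{equation}
If $\kappa_h<1$, and in particular if $\rho_\eta<1$, the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item The fields $(u^m,v^m)$ converge pointwise to fields $(u^\pi,v^\pi)\in\mathcal C$ with $|v_i^\pi|^2\le\overline\sigma^2\bar L$. The limit is the unique fixed point of $F^\pi$ in $\mathcal C$.
\item For each $(i_0,x)$, the discrete FBSDE \eqref{eq:discrete} has exactly one square-integrable solution. It satisfies $Y_i=u_i^\pi(X_i)$ and $Z_i=v_i^\pi(X_i)$.
\item We have $|u_i^m(x)|^2+|u_i^\pi(x)|^2\le C(1+x^2)$ and $\mathcal E_1\le C(1+\eta)$.
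\end{enumerate}
\end{theorem}

\begin{proof}
In Parts 1 and 2 we assume $\kappa_h<1$.

\medskip\noindent\textit{Part 1: Convergence and well-posedness.}
Give $\R^2$ the norm $\|(y,z)\|^2=y^2+\theta_1hz^2$. The definition of $\kappa_h$ ensures that $\Lambda h^2|b(t_i,x,w)-b(t_i,x,\bar w)|^2\le\kappa_h\|w-\bar w\|^2$. Let $\phi,\bar\phi$ be Lipschitz, with $(1+\theta_2h)L(\phi)\le\Lambda$. Lemma~\ref{lem:stability} with $\Delta X=0$ and the triangle inequality in $L^2$ give
\begin{equation}\label{eq:local}
\begin{aligned}
\|\Gamma_i(\phi,x,w)-\Gamma_i(\bar\phi,x,\bar w)\|
&\le\sqrt{\kappa_h}\,\|w-\bar w\|\\
&\quad+C\bigl\|(\phi-\bar\phi)\bigl(x+hb(t_i,x,\bar w)+\sigma_i\Delta W_i\bigr)\bigr\|_{L^2}.
\end{aligned}
\end{equation}

Suppose that $u^m_{i+1}\to u^\pi_{i+1}$ pointwise, as is the case for $i+1=N$ with $u_N^\pi=g$. The limit inherits the first bound in \eqref{eq:bounds}. By \eqref{eq:local}, $\Gamma_i(u^\pi_{i+1},x,\cdot)$ is therefore a contraction of $\R^2$. Define $(u_i^\pi(x),v_i^\pi(x))$ to be its fixed point, and let $a_m$ be the distance from $(u_i^m(x),v_i^m(x))$ to this point. Then \eqref{eq:F} and \eqref{eq:local} give
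\[
a_m\le\sqrt{\kappa_h}\,a_{m-1}+o(1),\qquad m\to\infty.
\]
Here the last term of \eqref{eq:local} tends to zero by dominated convergence, since the functions $u^m_{i+1}$ are uniformly Lipschitz and converge pointwise. Hence $a_m\to0$. By backward induction, the fields converge at every time level, and the limit inherits the bounds stated in (i). It is a fixed point of $F^\pi$ by construction. It is the only one, because each of the contractions has only one fixed point.

Using $(u^\pi,v^\pi)$ in place of all the fields in \eqref{eq:processes} gives a solution of \eqref{eq:discrete}, which is square integrable because these fields are Lipschitz. Conversely, take any solution and suppose that $Y_{i+1}=u_{i+1}^\pi(X_{i+1})$, as is the case for $i+1=N$. Since $\Delta W_i$ is independent of $\mathcal F_{t_i}$, equation \eqref{eq:discrete} says that $(Y_i,Z_i)$ is almost surely a fixed point of $\Gamma_i(u^\pi_{i+1},X_i,\cdot)$. Thus $(Y_i,Z_i)=(u_i^\pi(X_i),v_i^\pi(X_i))$. By induction this holds for every $i$, and the forward recursion then determines $X$. This proves (ii).

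\medskip\noindent\textit{Part 2: Linear growth.}
The $Y$-fields are uniformly Lipschitz and the $Z$-fields are uniformly bounded, so \eqref{eq:F} gives
\[
|u_i^m(x)-\G_iu_{i+1}^m(x)|\le Ch\bigl(1+|x|+|u_i^{m-1}(x)|+|u_i^m(x)|\bigr).
\]
Let $X_i^\circ=\sum_{j<i}\sigma_j\Delta W_j$ and $\mu_i=1+\sup_{m\ge0}\E|u_i^m(X_i^\circ)|$. This number is finite by (i) and the Lipschitz bound. Taking $x=X_i^\circ$ above, we get $\mu_i\le\mu_{i+1}+C_1h\mu_i$. If $C_1h\le\frac12$, it follows that $\mu_i\le e^{2C_1T}\mu_N\le C$. Only finitely many grids have $C_1h>\frac12$, and we enlarge $C$ to cover them. The growth bound in (iii) now follows from
\[
|u_i^m(x)|\le\mu_i+\sqrt{\bar L}\,\bigl(|x|+\overline\sigma\sqrt T\bigr).
\]
Consequently $|B_i^m(x)|\le C(1+|x|)$, and Gronwall's inequality in \eqref{eq:processes} gives
\begin{equation}\label{eq:moments}
\E\bigl[|X_i^m|^2+|Y_i^m|^2\bigr]\le C(1+x^2).
\end{equation}
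Together with the bound on $v^1$, this shows that $\mathcal E_1\le C(1+\eta)$.

\medskip\noindent\textit{Part 3: The rate.}
Since $2KT\le1+K^2T^2$, $K^2\le B_X$ and $\theta_1C_Z=C_Y(e^{-\theta_2T}+\theta_2T)$, we have
\begin{equation}\label{eq:constants}
4b_yT^2e^{2KT}\le\beta_u,\qquad 4b_zTe^{2KT}\le\beta_v,\qquad C_Y\le\theta_1C_Z.
\end{equation}
As $h\le T$, it follows that $8\kappa_h\le\max\{C_U\beta_u,C_V\beta_v\}\le\rho_\eta$.

If $\bar X_{i+1}=\bar X_i+h\bar b_i+\sigma_i\Delta W_i$ and $\bar X_{i_0}=X^m_{i_0}$, then
\[
|X^m_{i+1}-\bar X_{i+1}|\le(1+hK)|X_i^m-\bar X_i|+h|B_i^m(\bar X_i)-\bar b_i|.
\]
Iterating and using the Cauchy--Schwarz inequality, we find
\begin{equation}\label{eq:forward}
\max_i\E|X_i^m-\bar X_i|^2\le Te^{2KT}\,h\sum_i\E|B_i^m(\bar X_i)-\bar b_i|^2.
\end{equation}
Now let $\Delta$ denote the difference between iterations $m+1$ and $m$, both started at $(i_0,x)$. By \eqref{eq:forward} for iteration $m+1$ with $\bar X=X^m$, and by \eqref{eq:constants},
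\[
D\coloneqq\max_i\E|\Delta X_i|^2\le\tfrac14(1+x^2)(\beta_u\mathcal U_m+\beta_v\mathcal V_m).
\]
By Lemma~\ref{lem:stability}, the numbers $s_i=\E|\Delta Y_i|^2+\theta_1h\sum_{i\le j<N}\E|\Delta Z_j|^2$ satisfy $s_i\le(1+\theta_2h)s_{i+1}+\theta_3hD$. Since $s_N\le g_xD$, we get $s_i\le C_YD$. Moreover,
\[
|(u_i^{m+1}-u_i^m)(X_i^{m+1})|^2\le2|\Delta Y_i|^2+2\bar L|\Delta X_i|^2,
\]
and the same holds for $v$ with $\Delta Z_i$ and $\bar V$. Taking expectations and suprema, and using $C_Y/\theta_1\le C_Z$, we conclude that
\[
\mathcal E_{m+1}\le\tfrac14(C_U+\eta C_V)(\beta_u\mathcal U_m+\beta_v\mathcal V_m)\le\tfrac14\rho_\eta\,\mathcal E_m.\qedhere
\]
\end{proof}

\begin{remark}[The step-size condition is strictly weaker]
Take $b=y$, $\sigma=1$, $f=0$, $g=\frac13\sin$ and $T=1$. With $k_f=0$, $\lambda_x=\lambda_z=\frac1{20}$ and $h_0=\bar L=1$, we have $\Lambda=e^{19/9}/9<1$. Since $H$ does not depend on $\bar V$ here, Assumption~\ref{ass:inv} holds for large $\bar V$, and $\kappa_h=\Lambda h^2<1$ on every grid. On the other hand, every admissible choice of constants gives $\rho_\eta\ge C_U\beta_u\ge16e/9>4$.
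\end{remark}

\subsection{Convergence of the time discretization}\label{sec:time}

All processes now start at $(0,x_0)$. Let $\Theta=(X,Y,Z)$ solve \eqref{eq:fbsde}. For a discrete triple $\bar\Theta=(\bar X,\bar Y,\bar Z)$, put
\[
\Err(\bar\Theta)=\max_{i<N}\E\sup_{t_i\le t\le t_{i+1}}\bigl(|X_t-\bar X_i|^2+|Y_t-\bar Y_i|^2\bigr)
+\sum_{i<N}\E\int_{t_i}^{t_{i+1}}|Z_t-\bar Z_i|^2\dd t.
\]

\begin{assumption}\label{ass:time}
The functions $b,f,\sigma$ are H\"older continuous of order $\frac12$ in $t$, with a constant independent of $(x,y,z)$.
\end{assumption}

\begin{assumption}\label{ass:sol}
For each $x_0$, equation \eqref{eq:fbsde} has a solution $\Theta$ with $\sup_t\E|\Theta_t|^2\le C(1+x_0^2)$ and $\Err\bigl((\Theta_{t_i})_i\bigr)\le C(1+x_0^2)h$ for $h\le h_0$.
\end{assumption}

Both follow from \cite[Assumptions~4 and~5]{HO25}. Only the moment bound is not listed there. It follows from Gronwall's inequality, because the exact decoupling fields assumed there are Lipschitz in $x$ and H\"older in $t$, and hence grow at most linearly.

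Write $\Theta^m$ for the processes \eqref{eq:processes} and $\Theta^\pi$ for the solution of \eqref{eq:discrete}.

\begin{theorem}[Discretization and iteration error]\label{thm:error}
Let Assumptions~\ref{ass:lip}--\ref{ass:sol} hold and let $0<q<1$. There is a constant $C_q$, independent of $h$, $m$ and $x_0$, such that for all $m\ge1$ and all $h\le h_0$ with $\kappa_h<1$,
\[
\Err(\Theta^m)\le C_q(1+x_0^2)(h+q^m),\qquad \Err(\Theta^\pi)\le C(1+x_0^2)h.
\]
\end{theorem}

\begin{proof}
Put $\varepsilon=(1+x_0^2)h$. We evaluate all the iterates along one reference path.

\medskip\noindent\textit{Part 1: The reference path.}
Let $\bar b_i$ and $\bar f_i$ be the averages of $b(s,\Theta_s)$ and $f(s,\Theta_s)$ over $[t_i,t_{i+1}]$. Define an adapted triple $\bar\Theta$ by $\bar X_0=x_0$ and
\[
\bar X_{i+1}=\bar X_i+h\bar b_i+\sigma_i\Delta W_i,\qquad
\bar Y_i=Y_{t_i},\qquad
\bar Z_i=\frac1h\E_i\int_{t_i}^{t_{i+1}}Z_s\dd s.
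\]
It\^o's isometry and Assumption~\ref{ass:time} give $\E|\bar X_i-X_{t_i}|^2\le Ch$. Jensen's inequality gives $h\E|\bar Z_i-Z_{t_i}|^2\le\E\int_{t_i}^{t_{i+1}}|Z_s-Z_{t_i}|^2\dd s$. Hence $\Err(\bar\Theta)\le C\varepsilon$. By Assumptions~\ref{ass:lip} and~\ref{ass:time}, the residuals
\[
\tau_i=\E|\bar b_i-b(t_i,\bar\Theta_i)|^2+\E|\bar f_i-f(t_i,\bar\Theta_i)|^2
\]
therefore satisfy $h\sum_i\tau_i\le C\varepsilon$. Moreover, $\bar\Theta_i$ is a backward step with datum
\[
\bar\zeta_i=\bar Y_i-hf(t_i,\bar\Theta_i)+\int_{t_i}^{t_{i+1}}Z_s\dd W_s
=\bar Y_{i+1}+h\bigl(\bar f_i-f(t_i,\bar\Theta_i)\bigr).
\]

\medskip\noindent\textit{Part 2: The fields along the reference path.}
Let $e_i^m=\E|u_i^m(\bar X_i)-\bar Y_i|^2$ and $d_i^m=\E|v_i^m(\bar X_i)-\bar Z_i|^2$. Then $e_N^m\le C\varepsilon$ and
\begin{equation}\label{eq:drift}
\E|B_i^m(\bar X_i)-\bar b_i|^2\le C(e_i^{m-1}+d_i^{m-1}+\tau_i).
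\end{equation}
The triple $(\bar X_i,u_i^m(\bar X_i),v_i^m(\bar X_i))$ is a backward step with datum $\zeta_i=u_{i+1}^m\bigl(\bar X_{i+1}+h(B_i^m(\bar X_i)-\bar b_i)\bigr)$, and
\[
|\zeta_i-\bar\zeta_i|\le|u_{i+1}^m(\bar X_{i+1})-\bar Y_{i+1}|
+h\sqrt{\bar L}\,|B_i^m(\bar X_i)-\bar b_i|+h|\bar f_i-f(t_i,\bar\Theta_i)|.
\]
For $\lambda>0$ we have $(a+ha')^2\le(1+\lambda h)a^2+h(h+\lambda^{-1})a'^2$. With $\gamma=(1+\theta_2h)(1+\lambda h)$, Lemma~\ref{lem:stability} thus gives
\[
e_i^m+\theta_1hd_i^m\le\gamma e_{i+1}^m+Ch(h+\lambda^{-1})(e_i^{m-1}+d_i^{m-1}+\tau_i),
\]
where $C$ does not depend on $\lambda$. Multiply by $\gamma^i$, which lies between $1$ and $e^{(\theta_2+\lambda)T}$, and sum from an arbitrary index to $N-1$. The $e^m$-terms telescope, so $J_m=\max_i\gamma^ie_i^m+h\sum_i\gamma^id_i^m$ satisfies
\[
J_m\le C_2(h+\lambda^{-1})J_{m-1}+C_\lambda\varepsilon,
\]
with $C_2>0$ independent of $\lambda$. Choose $\lambda=2C_2/q$, and suppose first that $h\le\lambda^{-1}$. Then $J_m\le qJ_{m-1}+C_q\varepsilon$. Since $J_0\le C_q(1+x_0^2)$ by Assumption~\ref{ass:sol}, we obtain $J_m\le C_q(1+x_0^2)(h+q^m)$.

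\medskip\noindent\textit{Part 3: The processes.}
By \eqref{eq:forward} and \eqref{eq:drift}, $\max_i\E|X_i^m-\bar X_i|^2\le C(J_{m-1}+\varepsilon)$. The Lipschitz bounds give
\[
\E|Y_i^m-\bar Y_i|^2\le2e_i^m+2\bar L\,\E|X_i^m-\bar X_i|^2,\qquad
\E|Z_i^m-\bar Z_i|^2\le2d_i^m+2\bar V\,\E|X_i^m-\bar X_i|^2.
\]
Hence $\Err(\Theta^m)\le C(\varepsilon+J_{m-1}+J_m)$, which proves the first estimate for $h\le\lambda^{-1}$. For $h>\lambda^{-1}$, Assumption~\ref{ass:sol}, \eqref{eq:moments} and the bound on $v^m$ already give $\Err(\Theta^m)\le C(1+x_0^2)\le C\lambda\varepsilon$.

Finally, the fields are uniformly Lipschitz and converge pointwise, so $\Theta_i^m\to\Theta_i^\pi$ almost surely, by forward induction on $i$. The second estimate follows from the first, with $q=\frac12$, by Fatou's lemma.
\end{proof}

\begin{remark}
If $0<\rho_\eta<1$, the choice $q=\rho_\eta$ recovers \cite[Theorem~3.9 and Corollary~3.10]{HO25}. If $\rho_\eta=0$, then $b_y=b_z=0$ and $\Theta^m=\Theta^\pi$ for $m\ge1$, so the second estimate gives both results.
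\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have derived the convergence theorem of Huang and Oosterlee from Bessel's inequality and a contraction of the plane. Bessel's inequality controls both the stability of a backward step and the regularity of the $Z$-field. The contraction then gives the limit of the iteration and the unique solution of the discrete FBSDE.

For small time steps, the condition $\rho_\eta<1$ is not needed for convergence, well-posedness or the error bound. The invariance conditions are still assumed. As in \cite{HO25}, the analysis concerns scalar equations with time-dependent diffusion and exactly computed conditional expectations.

\appendix

\section{Proofs of auxiliary results}

\begin{proof}[Proof of Lemma~\ref{lem:stability}]
By \eqref{eq:step}, $\E_i\Delta\zeta=\Delta Y-h\Delta f$. Thus \eqref{eq:bessel} gives
\[
|\Delta Y|^2-2h\,\Delta Y\Delta f+h|\Delta Z|^2\le\E_i|\Delta\zeta|^2.
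\]
Changing the arguments of $f$ one at a time and using Young's inequality, we get
\[
2\Delta Y\Delta f\le\theta_0^+|\Delta Y|^2+\frac{f_x}{\lambda_x}|\Delta X|^2+\frac{f_z}{\lambda_z}|\Delta Z|^2.
\]
Therefore
\[
(1-\theta_0^+h)|\Delta Y|^2+\Bigl(1-\frac{f_z}{\lambda_z}\Bigr)h|\Delta Z|^2\le\E_i|\Delta\zeta|^2+\frac{f_x}{\lambda_x}h|\Delta X|^2.
\]
Divide by $1-\theta_0^+h\in(0,1]$. The coefficient of $h|\Delta Z|^2$ is then at least $\theta_1$, and the two coefficients on the right are at most $1+\theta_2h$ and $\theta_3h$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:gauss}]
We have $\G_i\phi(a)=\int\phi(y)k(y-a)\dd y$, where $k$ is the centered normal density with variance $\sigma_i^2h$. Since $\phi$ grows at most linearly, we may differentiate under the integral any number of times. The identity $\partial_ak(y-a)=(y-a)k(y-a)/(\sigma_i^2h)$ gives the first formula. If $\phi$ is Lipschitz, its difference quotients are bounded and converge almost everywhere to $\phi'$. Dominated convergence in $\E\phi(a+\sigma_i\Delta W_i)$ gives the second formula.
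\end{proof}

\begin{thebibliography}{LMM23}

\bibitem[AAL26]{AAL26}
A.~Andersson, K.~Andersson, and P.~Ljung.
Convergence of fictitious play for fully coupled FBSDEs in finite-player stochastic differential games.
arXiv:2607.08861, 2026.

\bibitem[BGL14]{BGL14}
D.~Bakry, I.~Gentil, and M.~Ledoux.
\emph{Analysis and Geometry of Markov Diffusion Operators}.
Springer, 2014.

\bibitem[BT04]{BT04}
B.~Bouchard and N.~Touzi.
Discrete-time approximation and Monte-Carlo simulation of backward stochastic differential equations.
\emph{Stochastic Process. Appl.}, 111:175--206, 2004.

\bibitem[BZ08]{BZ08}
C.~Bender and J.~Zhang.
Time discretization and Markovian iteration for coupled FBSDEs.
\emph{Ann. Appl. Probab.}, 18:143--177, 2008.

\bibitem[DM06]{DM06}
F.~Delarue and S.~Menozzi.
A forward--backward stochastic algorithm for quasi-linear PDEs.
\emph{Ann. Appl. Probab.}, 16:140--184, 2006.

\bibitem[EF18]{EF18}
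M.~Erbar and M.~Fathi.
Poincar\'e, modified logarithmic Sobolev and isoperimetric inequalities for Markov chains with non-negative Ricci curvature.
\emph{J. Funct. Anal.}, 274, 2018. arXiv:1612.00514.

\bibitem[EPQ97]{EPQ97}
N.~El~Karoui, S.~Peng, and M.~C. Quenez.
Backward stochastic differential equations in finance.
\emph{Math. Finance}, 7:1--71, 1997.

\bibitem[HL20]{HL20}
J.~Han and J.~Long.
Convergence of the deep BSDE method for coupled FBSDEs.
\emph{Probab. Uncertain. Quant. Risk}, 5, 2020.

\bibitem[HO25]{HO25}
Z.~Huang and C.~W. Oosterlee.
Convergence of Markovian iteration for $Z$-coupled FBSDEs via Gaussian smoothing.
arXiv:2504.02814. Statement numbers refer to the version with this title.

\bibitem[KSS20]{KSS20}
B.~Kerimkulov, D.~\v{S}i\v{s}ka, and {\L}.~Szpruch.
Exponential convergence and stability of Howard's policy improvement algorithm for controlled diffusions.
\emph{SIAM J. Control Optim.}, 58, 2020. arXiv:1812.07846.

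\bibitem[LLM26]{LLM26}
T.~Li, X.~Li, and F.~Ma.
iSMART: An iterative sampling-and-regression technique for solving martingale-based PDEs.
arXiv:2607.29470, 2026.

\bibitem[LMM23]{LMM23}
L.~Liu, M.~B. Majka, and P.~Monmarch\'e.
$L^2$-Wasserstein contraction for Euler schemes of elliptic diffusions and interacting particle systems.
arXiv:2310.15897, 2023.

\end{thebibliography}

\end{document}
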